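# The Price of Convexity in Learning a Bregman Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bregman divergence is generated by a convex function, and methods that learn one from supervision begin by choosing a parameterization of convex functions. We show that in high dimension no efficient parameterization is adequate, and that the obstacle is convexity itself. For Gaussian data and generators of bounded condition number, we give a polynomial-time algorithm that learns triplet comparisons to any fixed accuracy, using a generator that need not be convex. Assuming local pseudorandom generators, we then construct a divergence in such a class on which *every* convex function that can be evaluated in polynomial time has accuracy at most 51%. The architecture, training time and sample size are unrestricted. Under the exponential form of the assumption, convex models need size $2^{\Omega(d)}$ in dimension $d$, which max-affine functions match up to a logarithm in the exponent. If the condition number may grow with $d$, a separation between convex and unconstrained predictors follows from any one-way function.

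## 1 Introduction

Bregman divergences extend the squared Euclidean distance to the non-linear geometries used in clustering, ranking and optimization. A function $\phi:\mathbb R^d\to\mathbb R$ generates
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle ,$$
and for differentiable $\phi$ this is nonnegative exactly when $\phi$ is convex.

Siahkamari et al. [1] proposed learning $\phi$ from relative comparisons. Their aim was to go beyond Mahalanobis metrics while keeping the guarantees of the linear case, and they singled out the parameterization of convex functions as a central difficulty. They used maxima of $K$ affine functions, with approximation error $O(K^{-1/d})$, so their guarantee needs exponentially many pieces. Richer convex models have been proposed since. Is any of them, or any model yet to be designed, both efficient in high dimension and able to approximate every well-behaved divergence?

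Under a standard cryptographic assumption, the answer is no. The reason is not the size of the class: its comparisons can be learned in polynomial time once convexity is no longer enforced.

A convex function lies above its tangent planes everywhere, including where there is no data. We arrange for the tangent planes at typical points to encode outputs of a pseudorandom generator. Any convex function with similar tangent planes must be large at points displaced towards those outputs. Such points are computationally indistinguishable from real data, so the function cannot be easy to evaluate.

Our contributions are as follows.

- We learn every well-conditioned Bregman divergence from Gaussian triplets, with time and sample size polynomial in $d$ (Theorem 1).
- We show that, on some of these divergences, no efficiently computable convex generator does appreciably better than guessing (Theorem 2). This is the main result. It also rules out efficient convex potentials for some bi-Lipschitz optimal transport maps.
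- We derive a separation between error $o(1)$ and error $1/2-o(1)$ from one-way functions alone (Theorem 3).

All proofs are in the appendix.

## 2 Related work

Bregman generators have been parameterized by positive combinations of ridge functions [3], max-affine functions [1, 2] and input convex neural networks [4, 5]. Conic extensions of these networks have also been proposed [6]. In optimal transport, Amos [7] discusses the practical advantages of dropping convexity.

The closest lower bounds concern particular architectures. Hertrich and Loho [8] use extension complexity to prove exponential lower bounds for input convex maxout networks. Exponential bounds are now also known for approximate semidefinite formulations [9, 10]. These results are unconditional, but they leave open that a different format would succeed. Indeed, one hard function in [8] is the maximum matching value, which is convex and computable in polynomial time. Our result is conditional and covers all formats.

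Divol, Niles-Weed and Pooladian [11] prove cryptographic hardness of estimating transport maps. Their bound applies to all efficient estimators, so it does not isolate convexity. Ferreira Pinto et al. [12] give a sample-efficient proper learner for Lipschitz convex functions in Gaussian space. Gergatsouli, Lucier and Tzamos [13] prove an exponential query lower bound for making an allocation rule incentive compatible, which is a black-box relative of our question.

Several ideas come from elsewhere. Pseudorandom generators are used in [14, 15] to separate accurate classifiers from robust ones, and local generators are used in [16] to fool discriminators in Wasserstein learning. Theorem 1 adapts the Hermite method [17]. Our construction uses superconcentration [18] of the top eigenvalue of a Gaussian matrix [19].

## 3 Problem Formulation and Approach

Throughout, $X,Y,Z$ are independent standard Gaussian vectors in $\mathbb R^d$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the Gaussian $L_2$ norm. The targets form the class
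$$\mathcal F_\kappa=\{\phi:\ \phi-\tfrac12|x|^2\text{ and }\tfrac\kappa2|x|^2-\phi\text{ are convex}\}.$$

### 3.1 Loss Functions

A triplet asks whether $x$ is closer to $y$ or to $z$. A generator $f$ answers with the sign of
$$T_f(x,y,z)=D_f(x,z)-D_f(x,y).$$
Its error against the target $\phi$ is
$$\operatorname{err}_\phi(f)=\tfrac12\Big(1-\mathbb E\big[\operatorname{sgn}T_f(X,Y,Z)\operatorname{sgn}T_\phi(X,Y,Z)\big]\Big).$$
Thus ties count as half an error, and guessing has error $1/2$. Convex functions are differentiable almost everywhere, so the choice of subgradients does not matter.

### 3.2 Efficient convex models

We ask only that a model can be evaluated.

**Definition 1.** A sequence of convex functions $h_d:\mathbb R^d\to\mathbb R$ has *cost* $S=S(d)\ge d$ if the following hold.

1. There is a constant $a$ such that, for all $d$ and $b$, some Boolean circuit of size at most $Sb^a$ evaluates $h_d$ to within $2^{-b}$ at every point with $b$-bit rational coordinates.
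2. $\mathbb P\big(0<|\nabla h_d(Y)-\nabla h_d(Z)|<2^{-S}\big)\to0$.

The second condition is a normalization. It prevents a function from becoming cheap merely through multiplication by a tiny constant. It holds for piecewise affine functions whose slopes have few enough bits, and for every $2^{-S}$-strongly convex function.

With this normalization, polynomial cost covers polynomial-size max-affine functions, log-sum-exp models and input convex networks, with the usual activations and polynomially many bits per weight. It also covers value functions of polynomial-time solvable convex programs. No certificate of convexity is required, and the circuits may depend on the target in any way.

### 3.3 Metric Learning Algorithm

We observe $m$ independent Gaussian triplets $(x_t,y_t,z_t)$ with labels $o_t=\operatorname{sgn}T_\phi(x_t,y_t,z_t)$. Given $\epsilon\in(0,1)$, set $\ell=\lceil(32\kappa/\epsilon^2)^2\rceil$. Let $\hat p$ solve the following problem over polynomials of degree at most $2\ell$:
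$$\min_p\ \frac1m\sum_{t=1}^m\max\big(0,\,1-o_tT_p(x_t,y_t,z_t)\big)\quad\text{s.t.}\quad
\begin{cases}\operatorname{Var}D_p(X,Y)\le(6\kappa/\epsilon)^2,\\ \mathbb E\,D_p(X,Y)\ge2\sqrt d/\epsilon .\end{cases}\tag{1}$$
The constraints involve only known Gaussian moments. Since $D_p$ is linear in $p$, this is a second-order cone program of size polynomial in $m$ and $d^\ell$. It uses the hinge loss of [1], but it does not force $p$ to be convex.

### 3.4 Analysis

**Approximation Guarantees.** Without convexity, the degree needed for a given accuracy does not depend on the dimension.

**Lemma 1.** For every $\phi\in\mathcal F_\kappa$ and integer $\ell\ge2$, there is a polynomial $p$ of degree at most $2\ell$ with $\mathbb ED_p=\mathbb ED_\phi$ and $\|D_\phi-D_p\|\le4\kappa\sqrt{d/\ell}$.

**Generalization Error.** Triplet margins are typically at least of order $\sqrt d$, so Lemma 1 leads to a learning guarantee.

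**Theorem 1.** Let $d\ge4$ and $\phi\in\mathcal F_\kappa$.

(a) The solution of (1) satisfies
$$\mathbb E\operatorname{err}_\phi(\hat p)\le\epsilon+\frac{24\kappa}{\epsilon}\,\frac{(d+1)^{\ell}}{\sqrt m}.$$

(b) Suppose $r=(\sqrt d/(9\kappa))^{1/\ell}\ge2$, and draw $K$ new Gaussian points. With probability at least $1-K^23^{-r}$, the function $D_{\hat p}$ agrees on all pairs of these points with the divergence of a max-affine function with $K$ pieces.

**Impossibility for Convex Models.** A sequence of random strings is *pseudorandom* if polynomial-size circuits distinguish it from uniform strings with only negligible advantage.

**Assumption 1 (local generators).** There is a constant $k_0$ such that, for every integer $C_0\ge1$ and every $\nu\in(0,1/2)$, there are polynomial-size maps $G_n:\{\pm1\}^n\to\{\pm1\}^{C_0n}$ with two properties.

- Each input bit influences at most $k_0C_0$ output bits.
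- For uniform $\sigma$, the string $G_n(\sigma)$ is pseudorandom after each bit is flipped independently with probability $\nu$.

The *exponential form* also requires advantage $o(1)$ against circuits of size $2^{o(n)}$.

This is a linear-stretch version of familiar conjectures. It holds if either Goldreich's generator with a fixed predicate [20, 21], or Alekhnovich's noisy parities of fixed sparsity [22], is secure on suitable regular hypergraphs at every constant density.

**Theorem 2.** Suppose Assumption 1 holds. For every $\varepsilon>0$ there are a constant $\kappa$ and functions $\phi_d\in\mathcal F_\kappa$, for an infinite set of dimensions $d$, with the following property. Every sequence of convex functions $h_d$ of polynomial cost satisfies, for all large $d$ in this set,
$$\operatorname{err}_{\phi_d}(h_d)\ge\tfrac12-\varepsilon\tag{2}$$
and
$$\mathbb E|\nabla h_d(Y)-\nabla\phi_d(Y)|^2\ge(1-\varepsilon)\,\mathbb E|\nabla\phi_d(Y)-\mathbb E\nabla\phi_d(Y)|^2.\tag{3}$$
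Under the exponential form, the same holds for every sequence of cost $2^{o(d)}$.

**Theorem 3.** Suppose there are one-way functions secure against polynomial-size circuits. Then, for an infinite set of dimensions $d$, there are $\phi_d\in\mathcal F_\kappa$ with $\kappa\le d$ such that:

(a) polynomial-size circuits predict the comparisons of $\phi_d$ with error $o(1)$;

(b) every sequence of convex functions of polynomial cost has error at least $1/2-o(1)$.

**Discussion of Theorem 2.** Take $\varepsilon=0.01$. Program (1) learns the targets of Theorem 2 to 99% expected accuracy in polynomial time. No convex model of polynomial cost exceeds 51%, even when it is chosen with full knowledge of the target.

The exponential bound is nearly attained. Theorem 1 of [1], with radius $d$, smoothness $\kappa d$ and $K=d^{4d}$, gives a max-affine generator with vanishing triplet error. In the worst case, therefore, no convex model improves on max-affine functions by more than a logarithmic factor in the exponent.

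The map $\nabla\phi_d$ is a bi-Lipschitz optimal transport map from the Gaussian. Inequality (3) says that gradients of efficient convex potentials approximate it essentially no better than a constant does.

## 4 Discussion and Conclusions

By Theorem 1(b), the learned divergence is a true Bregman divergence on a Gaussian data set of any polynomial size, with high probability. What is expensive is a single convex function that serves for new points as well.

The lower bounds have limits. The targets are constructed for the purpose, and $\kappa$ in Theorem 2 is a large constant. We do not know how small it can be. Models that first apply a non-linear embedding [23] are not Bregman divergences in the input and are not covered.

Some complexity assumption is needed for our targets. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, small circuits can optimize linear functions over the body $P$ of A4, and the ellipsoid method then evaluates $\phi_d$ itself.

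## Broader Impacts

This work is theoretical. It suggests that, in high dimension, it is worth checking whether an application needs convexity everywhere or only on its data.

## Appendix

The appendix contains:

- background results (A1);
- the proofs of Lemma 1 and Theorem 1 (A2, A3);
- the construction of the hard divergence (A4);
- the reduction from convex models to distinguishers (A5);
- the proofs of Theorems 2 and 3 (A6).

### A1 Background

**Gaussian analysis** [24, 25]. Write $f=\sum_jf_j$ for the decomposition of $f$ by Hermite degree. Then
$$\mathbb E|\nabla f|^2=\sum_jj\|f_j\|^2,\qquad \mathbb E\|\nabla^2f\|_F^2=\sum_jj(j-1)\|f_j\|^2,\qquad \langle x,\nabla f_j\rangle=jf_j+\Delta f_j .$$
The first identity gives the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. A 1-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/2}$. A polynomial of degree at most $2\ell$ satisfies $\|f\|_{L_r}\le r^\ell\|f\|$ for $r\ge2$.

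**The top eigenvalue** [19]. Equip the space $\mathrm{Sym}_q$ of real symmetric $q\times q$ matrices with the Frobenius norm. Its dimension is $\bar q=q(q+1)/2$. Let $M(u)$ be the largest eigenvalue of $u$. There is an absolute constant $c_1\ge1$ such that, for standard Gaussian $u$,
$$\operatorname{Var}M(u)\le c_1q^{-1/3}.\tag{4}$$

**Convex minimization** [26, Theorem 4.3.13]. Suppose an oracle evaluates a convex function $g:\mathbb R^d\to\mathbb R$ at rational points to any requested precision. Given rational $x$, $r\ge1$ and $\eta\in(0,1)$, one can find $x'$ with
$$|x'-x|\le r+2,\qquad g(x')\le\eta+\min_{|x''-x|\le r}g(x''),$$
in oracle time polynomial in the bit length of the input.

**Two halfspaces.** Let $A\ne0$, let $\mathbf n$ be a unit vector or zero, and let $B,B'\in\mathbb R$. Then
$$\mathbb E\big[\operatorname{sgn}(\langle A,X\rangle-B)\operatorname{sgn}(\langle\mathbf n,X\rangle-B')\big]\le\frac{\langle\mathbf n,A\rangle_++|B|}{|A|}.\tag{5}$$

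To see this, first replace $B$ by $0$, which changes the left side by at most $|B|/|A|$. If $\mathbf n=0$, what remains is zero. Otherwise put $\varrho=\langle\mathbf n,A\rangle/|A|$ and $F(t)=\mathbb E[\operatorname{sgn}\langle A,X\rangle\mid\langle\mathbf n,X\rangle=t]$. If $\varrho\le0$, then $F$ is nonincreasing with mean zero, so its correlation with $\operatorname{sgn}(t-B')$ is nonpositive. If $\varrho>0$, that correlation is at most $\mathbb E|F|=\frac2\pi\arcsin\varrho\le\varrho$.

### A2 Proof of Lemma 1

Write $D=D_\phi$, and let $D_j$ be its Hermite components on $\mathbb R^{2d}$. Its partial gradients are $\nabla\phi(x)-\nabla\phi(y)$ and $-\nabla^2\phi(y)(x-y)$, each of norm at most $\kappa|x-y|$. Also $\|\nabla^2\phi\|_F^2\le\kappa^2d$. Hence
$$\sum_jj\|D_j\|^2\le4\kappa^2d,\qquad\sum_jj(j-1)\|\phi_j\|^2\le\kappa^2d.\tag{6}$$

By A1,
$$D_{\phi_j}(x,y)=\big[\phi_j(x)+(j-1)\phi_j(y)-\langle x,\nabla\phi_j(y)\rangle\big]+\Delta\phi_j(y).$$
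The bracket has Hermite degree $j$, and the last term has Hermite degree $j-2$. So for $p_i=\sum_{j\le i}\phi_j$,
$$D-D_{p_i}=\sum_{j>i}D_j+\Delta\phi_{i+1}(y)+\Delta\phi_{i+2}(y).\tag{7}$$

For $j\ge2$, averaging $D_j$ over $x$ gives $(j-1)\phi_j+\Delta\phi_{j+2}$. Thus $\|\Delta\phi_{j+2}\|\le\|D_j\|+(j-1)\|\phi_j\|$, and (6) gives
$$\sum_{j\ge2}\|\Delta\phi_{j+2}\|^2\le6\kappa^2d.$$
Therefore some $i\in\{\ell+1,\dots,2\ell\}$ has $\|\Delta\phi_{i+1}\|^2+\|\Delta\phi_{i+2}\|^2\le12\kappa^2d/\ell$. For this $i$, the terms in (7) are orthogonal and have mean zero. Their squared norms sum to at most $16\kappa^2d/\ell$. ∎

### A3 Proof of Theorem 1

**(a)** Take $p$ from Lemma 1, and put $\theta=\epsilon\sqrt d/2$ and $p^*=p/\theta$. By (6) and Lemma 1, $D_p$ has standard deviation at most $3\kappa\sqrt d$. Its mean is at least $d$, because $D_\phi(x,y)\ge|x-y|^2/2$. So $p^*$ is feasible in (1).

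The hinge loss of $p^*$ is at most $\mathbf 1[|T_\phi|<\theta]+|T_\phi-T_p|/\theta$. Given $Y$ and $Z$, the variable $T_\phi$ is Gaussian with standard deviation $|\nabla\phi(Y)-\nabla\phi(Z)|\ge|Y-Z|$. Since $\mathbb E|Y-Z|^{-2}=1/(2d-4)\le1/d$, the expected hinge loss of $p^*$ is at most
$$\frac{\theta}{\sqrt d}+\frac{8\kappa\sqrt{d/\ell}}{\theta}\le\epsilon .$$

The functions $T_p$ with $p$ feasible lie in an $L_2$ ball of radius $12\kappa/\epsilon$, in a space of dimension at most $(d+1)^{2\ell}$. Expanding in an orthonormal basis bounds their expected Rademacher complexity by $(12\kappa/\epsilon)(d+1)^\ell/\sqrt m$. By symmetrization and contraction [25], the expected hinge loss of $\hat p$ exceeds that of $p^*$ by at most twice this amount. The hinge loss dominates the error, which proves (a).

**(b)** The constraints in (1) make the mean of $D_{\hat p}$ at least $\sqrt d/(3\kappa)$ times its standard deviation. By the moment bound in A1,
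$$\mathbb P\big(D_{\hat p}(X,Y)\le0\big)\le(3\kappa r^\ell/\sqrt d)^r=3^{-r}.$$
So, with the stated probability, $D_{\hat p}$ is positive on all pairs of distinct new points. Let $h$ be the maximum of the tangent planes of $\hat p$ at these points, as in Lemma 1 of [1]. At each point its own plane is the unique maximizer. Hence $h$ and $\hat p$ have the same values and gradients there. ∎

### A4 The hard divergence

For $u\in\mathrm{Sym}_q$ we have $M(u)=\max_{|w|=1}\langle ww^\top,u\rangle$. Let $\mathbf m(u)$ be the maximizing matrix $ww^\top$. It has unit norm and is almost surely unique for Gaussian $u$.

**Lemma 2.** Let $u$ be standard Gaussian in $\mathrm{Sym}_q$.

(a) There is an absolute constant $c_2>0$ such that, if $\operatorname{Var}M\le\omega\le1$ and $|\theta|\le c_2\omega$, then $\mathbb Ee^{\theta(M-\mathbb EM)}\le e^{\theta^2\omega}$.

(b) For every $\gamma>0$ there is a function $H\ge0$ with $\mathbb EH(u)\le\gamma$ such that, for all unit vectors $w$,
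$$|ww^\top-\mathbf m(u)|\le H(u)+\frac{2\bar q^2}{\gamma}\big(M(u)-w^\top uw\big).$$

*Proof.* (a) The function $M$ is 1-Lipschitz. For $|\theta|\le1$, Taylor's formula and Gaussian concentration bound the expectation by $1+\theta^2\omega/2+O(|\theta|^3)$.

(b) Put $g=M(u)-w^\top uw$ and $t=\gamma/\bar q$. For a unit vector $e\in\mathrm{Sym}_q$, we have $M(u\pm te)\ge M(u)-g\pm t\langle ww^\top,e\rangle$. The same holds with $\mathbf m(u)$ in place of $ww^\top$. So both $\langle ww^\top,e\rangle$ and $\langle\mathbf m(u),e\rangle$ lie in an interval of length
$$\frac{M(u+te)+M(u-te)-2M(u)}t+\frac{2g}t .$$
Let $H$ be the sum of the first term over an orthonormal basis. The function $t\mapsto\mathbb EM(u+te)$ has second derivative $\mathbb E[\langle u,e\rangle\,\partial_eM(u+te)]\le1$. Hence $\mathbb EH\le\bar qt=\gamma$. ∎

**Parameters.** Fix $\delta\in(0,1/10]$ and $k\ge1$. Let $Q$ be the power of two in $[\delta^{-2},2\delta^{-2})$, and set
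$$\zeta=\delta^2/k,\qquad\beta=\delta\zeta^2,\qquad\omega=\beta^2/144,\qquad q=\lceil(c_1/\omega)^3\rceil .$$
By (4), $\operatorname{Var}M\le\omega$.

Suppose we are given a map $G:\{\pm1\}^n\to[Q]^N$ and a random string $W\in[Q]^N$, jointly distributed with a uniform seed $\sigma$. Write $C=N/n$ and assume:

- **(G1)** $C\ge\max\{2/(c_2^2\omega^3),\ 4\bar q^4Q^2/\delta^8\}$;
- **(G2)** changing one seed bit changes at most $kC$ symbols of $G$;
- **(G3)** $\mathbb E\,\#\{i:W_i\ne G_i(\sigma)\}\le\delta^2N$.

Condition (G1) holds whenever $C\ge(k/\delta)^{c_0}$, for an absolute constant $c_0$.

We work in dimension $d=n+NQ\bar q\le2NQ\bar q$. A point is $x=(s,u)$, where $s\in\mathbb R^n$ and $u$ consists of matrices $u_{i,c}\in\mathrm{Sym}_q$ for $i\in[N]$ and $c\in[Q]$. Set
$$\Lambda=\delta\sqrt C,\qquad\lambda_0=\frac{\beta}{2\sqrt C},\qquad\alpha=\frac{\delta}{\sqrt{2Q\bar q}} .$$
These choices and (G1) give
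$$\max\{\lambda_0\sqrt d,\ \alpha\sqrt d,\ \sqrt Q\}\le\delta\sqrt N,\qquad\max\{\sqrt{2n},\ 2/\delta\}\le\alpha\delta\sqrt N.\tag{8}$$

**The generator.** Choose a seed $\sigma$ and unit vectors $w_1,\dots,w_N\in\mathbb R^q$. Form the vector $v\in\mathbb R^d$ whose $s$-part is $\Lambda\sigma$, whose block $(i,G_i(\sigma))$ is $w_iw_i^\top$ for each $i$, and whose other blocks vanish. Let $\mathcal V$ be the set of all such vectors, and let $P$ be its convex hull. Every $v\in\mathcal V$ has $|v|^2=R^2:=(1+\delta^2)N$. For $\lambda>0$, define
$$\phi(x)=\max_{a\in P}\Big(\langle a,x\rangle-\frac\lambda2|a|^2\Big)+\frac\lambda2|x|^2 .$$

The maximizer $a_\lambda(x)$ is the Euclidean projection of $x/\lambda$ onto $P$, and $\nabla\phi(x)=a_\lambda(x)+\lambda x$. Hence $\phi/\lambda\in\mathcal F_\kappa$ with $\kappa=1+\lambda^{-2}$. The tangent plane at $y$ is $x\mapsto\langle\nabla\phi(y),x\rangle-b(y)$, where
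$$b(y)=\tfrac\lambda2|a_\lambda(y)|^2+\tfrac\lambda2|y|^2 .$$

Let $v^*(x)\in\mathcal V$ be the greedy choice: its seed is $\sigma^*=\operatorname{sgn}(s)$, and its nonzero blocks are $\mathbf m(u_{i,G_i(\sigma^*)})$. The next lemma shows that $v^*$ describes the tangent planes at typical points.

**Lemma 3.** There is $\lambda\in[\lambda_0/3,\lambda_0]$ such that:

(a) $\mathbb E|\nabla\phi(Y)-v^*(Y)|\le4\delta\sqrt N$;

(b) $b(Y)$ has standard deviation at most $4\delta\sqrt N$;

(c) $\mathbb P\big(|\nabla\phi(Y)-\nabla\phi(Z)|<\sqrt N/2\big)\le17\delta$.

*Proof.* **Step 1: the matrix blocks barely favor any seed.** For each seed $\sigma$, put
$$F(\sigma)=\sum_i\big(M(u_{i,G_i(\sigma)})-\mathbb EM\big).$$
This is a sum of $N$ independent terms. By (G1), Lemma 2(a) applies with $\theta=\sqrt{2/(C\omega)}$. The exponential moment bound for a maximum of $2^{n+1}$ variables gives
$$\mathbb E\max_\sigma|F(\sigma)|\le\frac{2n+N\theta^2\omega}{\theta}\le3\sqrt{Nn\omega}=\frac\beta4\sqrt{Nn}.$$
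So $\Theta:=2\max_\sigma|F(\sigma)|+\lambda_0N$ satisfies
$$\mathbb E\Theta\le\beta\sqrt{Nn}=\Lambda\zeta^2n\le N/\sqrt C.\tag{9}$$

**Step 2: the maximizer is nearly greedy.** For $v\in\mathcal V$, define the nonnegative deficits
$$S_1(v)=\sum_{j\le n}(|s_j|-\sigma_js_j),\qquad S_2(v)=\sum_{i\le N}\big(M(u_{i,G_i(\sigma)})-w_i^\top u_{i,G_i(\sigma)}w_i\big).$$
Then $\langle v^*-v,x\rangle=\Lambda S_1(v)+S_2(v)+F(\sigma^*)-F(\sigma)$.

Let $\lambda\le\lambda_0$. Write $a=a_\lambda(x)$ as a convex combination of points of $\mathcal V$, and let a bar denote the corresponding average. Optimality of $a$ gives $\langle v^*-a,x\rangle\le\lambda R^2/2\le\lambda_0N$. Therefore
$$\Lambda\overline{S_1}+\overline{S_2}\le\Theta.\tag{10}$$

Let $n_0$ count the indices $j$ with $|s_j|<\zeta$, so $\mathbb En_0\le\zeta n$. The seed of $v$ differs from $\sigma^*$ in at most $n_0+S_1(v)/\zeta$ bits. By (G2), each such bit accounts for at most $4\Lambda^2+2kC$ in $|v-v^*|^2$, through the $s$-part and the changed symbols.

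For the unchanged symbols, apply Lemma 2(b) with $\gamma=\delta^2/Q$. A squared distance between unit vectors is at most twice the distance. Averaging and using (10), we obtain
$$\overline{|v-v^*|^2}\le(4\Lambda^2+2kC)\Big(n_0+\frac{\Theta}{\Lambda\zeta}\Big)+2\sum_{i,c}H(u_{i,c})+\frac{4\bar q^2Q}{\delta^2}\,\Theta .$$
By (9) and (G1), the right side has expectation at most $(8\delta^4+4\delta^2+2\delta^2+2\delta^2)N\le9\delta^2N$. The left side equals $|a-v^*|^2+R^2-|a|^2$. Thus, for every $\lambda\le\lambda_0$,
$$\mathbb E|a_\lambda-v^*|^2+\mathbb E\big(R^2-|a_\lambda|^2\big)\le9\delta^2N.\tag{11}$$
Both terms are nonnegative. Since $\lambda\sqrt d\le\delta\sqrt N$, this proves (a).

**Step 3: the offsets.** For almost every $(x,\lambda)$, the projection onto $P$ has a symmetric derivative $J$ at $x/\lambda$, with $0\preceq J\preceq I$. The projection is constant along normal rays, so $J(x/\lambda)=Ja_\lambda$. Consequently,
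$$\nabla_x\big(\tfrac\lambda2|a_\lambda|^2\big)=Ja_\lambda,\qquad-\lambda\,\partial_\lambda|a_\lambda|^2=2\langle a_\lambda,Ja_\lambda\rangle\ge2|Ja_\lambda|^2 .$$
Integrating and using (11) gives
$$\int_{\lambda_0/3}^{\lambda_0}\mathbb E|Ja_\lambda|^2\,\frac{d\lambda}\lambda\le\tfrac12\mathbb E\big(R^2-|a_{\lambda_0}|^2\big)\le\tfrac92\delta^2N.$$
So some $\lambda$ in this interval has $\mathbb E|Ja_\lambda|^2\le9\delta^2N$. By the Poincaré inequality, $\frac\lambda2|a_\lambda(Y)|^2$ has standard deviation at most $3\delta\sqrt N$. The term $\frac\lambda2|Y|^2$ has standard deviation $\lambda\sqrt{d/2}\le\delta\sqrt N$. This proves (b).

**Step 4: separation.** Let $w_i$ and $w_i'$ be the eigenvectors used in $v^*(Y)$ and $v^*(Z)$. Up to sign, they are independent and uniform on the sphere, so $\mathbb E\langle w_i,w_i'\rangle^2=1/q$. Moreover,
$$|v^*(Y)-v^*(Z)|^2\ge2N-2\sum_i\langle w_i,w_i'\rangle^2 .$$
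The right side is at least $N$, except with probability $2/q\le\delta$. By (a), the two gradient approximation errors sum to at most $\sqrt N/2$, except with probability $16\delta$. This proves (c). ∎

Fix this $\lambda$. The resulting condition number satisfies
$$\kappa\le1+36C/\beta^2\le d.\tag{12}$$

### A5 From a convex model to a distinguisher

Let $h$ be convex and satisfy the first condition of Definition 1. Put $\eta=2^{-S}$. Let $\mathbf n(y,z)$ be the unit vector in the direction of $\nabla h(y)-\nabla h(z)$ if that difference has norm at least $\eta$, and let it be $0$ otherwise.

**Lemma 4.** There is a constant $c_3$, depending only on the exponent in Definition 1, with the following property. Suppose no circuit of size $S^{c_3}$ distinguishes $W$ from a uniform string with advantage greater than $\delta$. Then, for every $z$ with $|z|\le d$ at which $h$ is differentiable,
$$\mathbb E\min\Big\{1,\ \langle\mathbf n(Y,z),\nabla\phi(Y)\rangle_+/\sqrt N\Big\}\le18\delta .$$

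*Proof.* **Step 1: a displaced point that looks Gaussian.** Write $Y=(s,u)$. Draw $W$ from its conditional law given the seed $\operatorname{sgn}(s)$, independently of $u$. Let $\mathbf m_{i,c}\in\mathbb R^d$ equal $\mathbf m(u_{i,c})$ in block $(i,c)$ and zero elsewhere. These vectors are orthonormal.

Given $(Y,W)$, draw independent vectors $\Xi_1,\dots,\Xi_N$ as follows. The vector $\Xi_i$ is standard Gaussian on the blocks $(i,1),\dots,(i,Q)$, conditioned on
$$\arg\max_c\,\langle\Xi_i,\mathbf m_{i,c}\rangle=W_i .$$
This event has probability $1/Q$. Let $\Xi=\sum_i\Xi_i$, draw a new standard Gaussian $s'\in\mathbb R^n$, and set
$$U=\big(s',\sqrt{1-\alpha^2}\,u\big)+\alpha\,\Xi .$$

The point $U$ can be sampled from $W$ alone, without the seed. Suppose this sampler receives a uniform string instead of $W$. Then the conditioning averages out, and $\Xi$ is standard Gaussian on the matrix blocks and independent of $u$. In that case $U$ is exactly standard Gaussian.

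The sampler is efficient. To draw $\Xi_i$, draw an unconditioned Gaussian and swap its largest coordinate along the vectors $\mathbf m_{i,c}$ with the coordinate indexed by $W_i$. By Lemma 2(b), approximate top eigenvectors determine all the $\mathbf m_{i,c}$ to any inverse-polynomial accuracy, with inverse-polynomial failure probability. Near-ties in the swaps are similarly unlikely. Since $1/\delta\le d$, a randomized circuit of size $d^{O(1)}$ outputs a rational point $\tilde U$, coupled with $U$, such that
$$\mathbb P(|\tilde U-U|>1)\le\delta$$
for every input string.

**Step 2: a test built from $h$.** Let $h_z(x)=h(x)-\langle\nabla h(z),x\rangle$. Choose a quantile $\tau$ with
$$\mathbb P(h_z(Y)<\tau)\le\delta\le\mathbb P(h_z(Y)\le\tau),$$
and put $L=\{h_z\le\tau\}$.

The function $f=\operatorname{dist}(\cdot,L)$ is 1-Lipschitz and vanishes with probability at least $\delta$. By Cauchy–Schwarz and Poincaré, $\delta\,\mathbb Ef^2\le\operatorname{Var}f\le1$. So a Gaussian point lies within $1/\delta$ of $L$ with probability at least $1-\delta$.

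The evaluation circuits bound $|h|$ by $2^{S^{O(1)}}$ at the origin and at the vertices of $[-2d,2d]^d$. By convexity, $|\nabla h(z)|$ and $|\tau|$ obey bounds of the same form. Both can therefore be stored in a circuit to any polynomial number of bits.

Now minimize $h_z$ over a ball around the input, as in A1, and compare the result with $\tau$. This gives a circuit of size $S^{O(1)}$ with two properties.

- It accepts every input within $1/\delta+1$ of $L$.
- If it accepts $x$, then some $x'$ has $|x'-x|\le1/\delta+4$ and $h_z(x')\le\tau+2\eta$.

Run this test on $\tilde U$. With a uniform string, it accepts with probability at least $1-2\delta$. The random bits of a distinguisher can be fixed without reducing its advantage. So, by hypothesis, the test accepts with probability at least $1-3\delta$ when the string is $W$.

Hence, with probability at least $1-5\delta$, there is $x'$ with $|x'-U|\le1/\delta+5$ and $h_z(x')\le h_z(Y)+2\eta$. On this event, convexity gives
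$$\langle\nabla h(Y)-\nabla h(z),\,x'-Y\rangle\le2\eta.$$
Writing $\mathbf n=\mathbf n(Y,z)$ and using (8), we conclude that on this event
$$\langle\mathbf n,U-Y\rangle\le1/\delta+7\le\alpha\delta\sqrt N.\tag{13}$$

**Step 3: on average, the displacement follows $\nabla\phi$.** Let $\mu\ge1$ be the expected maximum of $Q$ standard normal variables. By symmetry,
$$\bar\Xi:=\mathbb E[\Xi\mid Y,W]=\mu\sum_i\Big(\mathbf m_{i,W_i}-\frac1{Q-1}\sum_{c\ne W_i}\mathbf m_{i,c}\Big).$$
Decompose
$$\nabla\phi(Y)=\frac{U-Y}{\alpha\mu}+\frac{\alpha\Xi-(U-Y)}{\alpha\mu}+\frac{\bar\Xi-\Xi}{\mu}+\Big(v^*(Y)-\frac{\bar\Xi}\mu\Big)+\big(\nabla\phi(Y)-v^*(Y)\big).$$
We bound the inner product of each term with $\mathbf n$.

1. On the event in (13), the first term contributes at most $\delta\sqrt N$.
2. The second has expected norm at most $(\sqrt{2n}+\alpha^2\sqrt d)/\alpha\le2\delta\sqrt N$.
3. Conditioning on an event of probability $1/Q$ multiplies second moments by at most $Q$. The $\Xi_i$ are conditionally independent, so $\operatorname{Var}(\langle\mathbf n,\Xi\rangle\mid Y,W)\le Q$. The third term has expected absolute contribution at most $\sqrt Q\le\delta\sqrt N$.
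4. By (G3), the fourth has expected norm at most $\Lambda\sqrt n+\sqrt{N/(Q-1)}+\sqrt{2\delta^2N}\le5\delta\sqrt N$.
5. By Lemma 3(a), the fifth has expected norm at most $4\delta\sqrt N$.

These bounds sum to $13\delta\sqrt N$. The event in (13) fails with probability at most $5\delta$, which proves the lemma. ∎

### A6 Proofs of Theorems 2 and 3

Here the constants in $O(\delta)$ are absolute. Let $h$ belong to a sequence of cost $S$, and suppose the hypothesis of Lemma 4 holds. Put
$$A=\nabla\phi(Y)-\nabla\phi(Z),\qquad A'=\nabla h(Y)-\nabla h(Z),\qquad B=b(Y)-b(Z),$$
and let $\mathbf n=\mathbf n(Y,Z)$. By Definition 1, the event $\mathcal E=\{0<|A'|<\eta\}$ has probability $o(1)$.

We have
$$\langle\mathbf n,A\rangle=\langle\mathbf n(Y,Z),\nabla\phi(Y)\rangle+\langle\mathbf n(Z,Y),\nabla\phi(Z)\rangle.$$
Since $\mathbb P(|Z|>d)\le\delta$, applying Lemma 4 to both terms gives
$$\mathbb E\min\big\{1,\langle\mathbf n,A\rangle_+/\sqrt N\big\}=O(\delta).\tag{14}$$

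**Triplet error.** Given $(Y,Z)$, we have $T_\phi=\langle A,X\rangle-B$, and $T_h$ is affine in $X$ with slope $A'$. Outside $\mathcal E$, inequality (5) bounds the conditional correlation of their signs by $(\langle\mathbf n,A\rangle_++|B|)/|A|$. That correlation is also at most 1. Lemma 3(b), Lemma 3(c) and (14) therefore give
$$\operatorname{err}_\phi(h)\ge\tfrac12-O(\delta)-o(1).\tag{15}$$
This is unchanged when $\phi$ is replaced by $\phi/\lambda$.

**Gradient error.** Outside $\mathcal E$, the vector $A'$ is a nonnegative multiple of $\mathbf n$, so
$$|A-\lambda A'|^2\ge|A|^2-\langle\mathbf n,A\rangle_+^2 .$$
Also $|A|^2\le18N+2\lambda^2|Y-Z|^2$, and the last term has mean at most $4\delta^2N$. Together with (14), this gives
$$\mathbb E\langle\mathbf n,A\rangle_+^2+\mathbb E\big[|A|^2\mathbf 1_{\mathcal E}\big]\le(O(\delta)+o(1))N.$$
For small $\delta$, Lemma 3(c) gives $\mathbb E|A|^2\ge N/8$. Hence
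$$\mathbb E\big|\nabla h(Y)-\nabla\phi(Y)/\lambda\big|^2\ \ge\ \tfrac12\mathbb E|A'-A/\lambda|^2\ \ge\ \big(1-O(\delta)-o(1)\big)\,\tfrac12\mathbb E|A/\lambda|^2 .\tag{16}$$
The quantity $\frac12\mathbb E|A/\lambda|^2$ is the total variance of $\nabla\phi(Y)/\lambda$.

**Proof of Theorem 2.** Take $\delta$ to be a small constant multiple of $\min\{\varepsilon,1\}$. Put $k=k_0\log_2Q$, and fix an integer $C$ satisfying (G1). Apply Assumption 1 with $C_0=C\log_2Q$ and $\nu=\delta^2/\log_2Q$.

Group the output bits into $N=Cn$ symbols. This defines $G$, and the noisy output defines $W$. Conditions (G2) and (G3) hold by construction.

Let $\phi_d=\phi/\lambda$. By (12), its condition number is bounded independently of $n$. If $S$ is polynomial, pseudorandomness supplies the hypothesis of Lemma 4 for large $n$. Then (15) and (16) give (2) and (3). Since $d=\Theta(n)$, the exponential form supplies the same hypothesis when $S=2^{o(d)}$. ∎

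**Proof of Theorem 3.** One-way functions yield pseudorandom generators of any polynomial stretch [27]. For $n\ge10$, take $\delta=1/n$, $k=n$ and $C=\lceil n^{2c_0}\rceil$. Let $G$ be such a generator with $N=Cn$ output symbols, and let $W=G(\sigma)$.

Conditions (G1) and (G3) are immediate, and (G2) holds because $kC=N$. The dimension $d$ is polynomial in $n$. By (12), $\phi_d=\phi/\lambda$ has condition number at most $d$. A negligible advantage is eventually below $1/n$, so (15) proves (b).

For (a), put $A^*=v^*(Y)-v^*(Z)$ and predict $\operatorname{sgn}\langle A^*,X\rangle$. Given $(Y,Z)$, this differs from $\operatorname{sgn}T_\phi$ with probability at most $(|A-A^*|+|B|)/|A|$. By Lemma 3, the overall error is $O(\delta)=o(1)$.

Computing the prediction requires two evaluations of $G$ and $2N$ top eigenvectors. By Lemma 2(b), polynomial precision changes the error by $o(1)$. ∎
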